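# A short derivation of the two-thirds rule for rescaled random effects

Claude

*Autonomous unpublished manuscript*

**Summary.** For the normal mixed effects model with a scalar random effect, Meng and van Dyk (1998) found the augmented information for the random effect variance when the effect is divided by a power $a$ of its standard deviation. They deduced the best value of $a$, and showed that $a=1$ gives less augmented information than $a=0$ exactly when a coefficient of determination is below $2/3$. We give a short proof of this result for all real $a$, at any stationary point of the likelihood with positive variances. The expected log-likelihood is a sum of two functions that do not involve $a$, evaluated at two powers of one variable, and the result follows from the chain rule. The same argument gives the full augmented information matrix for several random effects with positive definite covariance. For a scalar effect and an interior local maximum, we also show that the comparison orders the local rates of the ECME algorithm, at least weakly, with no large sample approximation.

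*Keywords*: Augmented information; ECME algorithm; Parameter expansion; Random effects; Rate of convergence; Working parameter

## 1. Introduction

Mixed effects models have been fitted by the EM algorithm since the work of Dempster *et al.* (1977) and Laird and Ware (1982). The usual implementation imputes the random effects, and it can be very slow when their variance is small. Meng and van Dyk (1997, 1998) proposed imputing a rescaled version of the missing data, with the amount of rescaling controlled by a working parameter $a$. The choices $a=0$ and $a=1$ are now called the centred and non-centred parameterizations (Papaspiliopoulos *et al.*, 2007).

The main theoretical result of Meng and van Dyk (1998) is their equations (4.4)–(4.7), restated as Theorem 1 below. They obtained it by differentiating the expected augmented log-likelihood twice with respect to the variance, and referred to van Dyk (1995) for the details. Analogous formulae, again based on second derivatives of that function, were given for state space models by Tan (2017, theorem 3) and for time-varying parameter models by Wang *et al.* (2026, section 3.2).

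The proof given here treats all values of $a$ through the two cases $a=0$ and $a=1$. The standard deviation of the random effect enters the augmented model twice, as the scale of the missing data and as a regression slope. The working parameter only determines how it is shared between these two roles. Treating scale and slope as separate parameters is the idea behind the PX-EM algorithm of Liu *et al.* (1998), developed for mixed models by van Dyk (2000); see also Lewandowski *et al.* (2010, section 4.1). We borrow that idea and use it as a method of proof.

Section 2 gives the model and the statement. Sections 3.1 and 3.2 contain the whole proof. Sections 3.3 and 3.4, which the proof does not use, treat the rest of the information matrix and the rate of convergence. Section 4 comments on the role of normality.

## 2. The model and its augmentations

### 2.1. Rescaling the random effects

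Consider independent groups

$$
y_i=X_i^{\mathrm T}\beta+Z_i^{\mathrm T}b_i+e_i,\qquad b_i\sim N_q(0,T),\quad e_i\sim N_{n_i}(0,\sigma^2R_i),\quad i=1,\dots,m,
\tag{2.1}
$$

with $b_i$ independent of $e_i$. The matrices $R_i>0$ are known, so after multiplying group $i$ by $R_i^{-1/2}$ we may take $R_i=I$. Except in Section 3.3, $q=1$ and $T=u^2$. With $n=\sum_i n_i$, stacking the groups gives

$$
y=X\beta+Zb+e,\qquad b\sim N_m(0,u^2I),\quad e\sim N_n(0,\sigma^2I).
$$

We assume that $X$ has full column rank and that $Z\ne0$. Write $\theta=(\beta,u^2,\sigma^2)$, and let $l(\theta)$ be the log-likelihood of $y$.

For real $a$, take $c=b/u^a$ as the missing data. The augmented model is

$$
c\sim N_m(0,u^{2(1-a)}I),\qquad y\mid c\sim N_n(X\beta+u^aZc,\ \sigma^2I).
\tag{2.2}
$$

Denote its joint density by $f_a$. The E-step computes

$$
Q_a(\theta\mid\theta')=E\{\log f_a(y,c\mid\theta)\mid y,\theta'\}.
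$$

### 2.2. The comparison of Meng and van Dyk

Let $\theta_*$ be a stationary point of $l$ with $u_*>0$ and $\sigma_*>0$, such as an interior maximum likelihood estimate. Positivity is implicit in the original result, whose formula divides by both quantities. Write $E_*$ for expectation given $y$ at $\theta_*$.

The augmented information $I_{\rm aug}(a)$ is minus the Hessian of $Q_a(\cdot\mid\theta_*)$ at $\theta_*$. Let $\tilde I(a)$ be its diagonal entry for $u^2$. With $T_i^*=E_*(b_i^2)$, put

$$
K=\frac{E_*\|Zb\|^2}{\sigma_*^2}=\frac1{\sigma_*^2}\sum_{i=1}^m\operatorname{tr}(Z_i^{\mathrm T}T_i^*Z_i),\qquad \tilde D=\frac{K}{m+K}.
$$

Here $K>0$, because $b$ given $y$ is non-degenerate. The ratio $\tilde D$ is the coefficient of determination in equation (4.6) of Meng and van Dyk (1998).

**Theorem 1** (Meng and van Dyk, 1998). *Let $q=1$, and let $\theta_*$ be a stationary point of $l$ with positive variances. For every real $a$,*

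$$
\tilde I(a)=\frac{2m(1-a)^2+Ka^2}{4u_*^4}.
\tag{2.3}
$$

*The unique minimizer is*

$$
a_o=\frac{2m}{2m+K}=\frac{2(1-\tilde D)}{2-\tilde D}\in(0,1).
\tag{2.4}
$$

*Moreover, $\tilde I(1)<\tilde I(0)$ if and only if $\tilde D<2/3$, or equivalently $a_o>1/2$. The two informations are equal if and only if $\tilde D=2/3$.*

## 3. Theoretical derivations

### 3.1. A standard simplification

The only fact about EM that we need is Fisher's identity (see Dempster *et al.*, 1977). Jensen's inequality gives

$$
l(\theta)-l(\theta')=\log E\left\{\frac{f_a(y,c\mid\theta)}{f_a(y,c\mid\theta')}\,\Big|\,y,\theta'\right\}\ \ge\ Q_a(\theta\mid\theta')-Q_a(\theta'\mid\theta').
\tag{3.1}
$$

Both sides are smooth in $\theta$ and they agree at $\theta'$, so their gradients agree there. In particular, $Q_a(\cdot\mid\theta_*)$ is stationary at $\theta_*$ for every $a$.

### 3.2. Proof for a scalar random effect

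Put $r=u/u_*$. In the E-step at $\theta_*$ the missing vector is $c=b/u_*^a$, so that $c/u^{1-a}=b/(u_*r^{1-a})$ and $u^ac=r^ab$. The two factors of model (2.2) therefore give

$$
Q_a(\theta\mid\theta_*)=\text{constant}+F(r^{1-a})+G(\beta,r^a,\sigma^2),
\tag{3.2}
$$

where

$$
F(v)=-m\log v-\frac{B}{2v^2},\qquad
G(\beta,s,\sigma^2)=-\frac n2\log\sigma^2-\frac{E_*\|y-X\beta-sZb\|^2}{2\sigma^2},
$$

and $B=E_*\|b\|^2/u_*^2$. Neither $F$ nor $G$ involves $a$.

Apply Section 3.1 twice. The choice $a=0$ shows that $F$ is stationary at $v=1$. The choice $a=1$ shows that $G$ is stationary at $(\beta_*,1,\sigma_*^2)$.

Since $F'(1)=B-m=0$, we have $F''(1)=m-3B=-2m$. The function $G$ is quadratic in $s$, with second derivative $-K$ at $\sigma_*^2$.

At a stationary point, a substitution multiplies the second derivative by the square of the derivative of the substitution. The derivatives of $r^{1-a}$ and $r^a$ with respect to $u^2$ at $u_*^2$ are $(1-a)/(2u_*^2)$ and $a/(2u_*^2)$. Hence

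$$
\tilde I(a)=2m\left(\frac{1-a}{2u_*^2}\right)^2+K\left(\frac a{2u_*^2}\right)^2,
$$

which is equation (2.3). This parabola has its vertex at $a_o$. Finally, $\tilde I(1)/\tilde I(0)=K/(2m)=\tilde D/\{2(1-\tilde D)\}$, which is below 1 exactly when $\tilde D<2/3$ and equals 1 exactly when $\tilde D=2/3$. ∎

For comparison, expanding $Q_a$ and differentiating it twice in $u^2$ produces

$$
u_*^4\tilde I(a)=-\frac m2(1-a)+\frac B2(1-a)(2-a)+\frac C4a(2-a)-\frac K2a(1-a),
$$

where $C=E_*\{(y-X\beta_*)^{\mathrm T}Zb\}/\sigma_*^2$. One must then establish both $B=m$ and $C=K$, and collect the four terms into two squares. In the proof above, the cross-moment $C$ never appears and nothing has to cancel. This comparison is with the method described by Meng and van Dyk (1998); we have not examined the details in van Dyk (1995).

The identity $B=m$ also shows that $T_i^*$ can be replaced by $u_*^2$ in the definition of $\tilde D$ whenever $\|Z_i\|$ does not depend on $i$.

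### 3.3. The other blocks, and several random effects

Now allow any $q$. Following Meng and van Dyk (1998), write $T=\Delta\operatorname{diag}(u_j^2)\Delta^{\mathrm T}$ with $\Delta$ unit lower triangular. For $a\in\mathbf R^q$, the missing data are $\operatorname{diag}(u_j^{-a_j})\Delta^{-1}b_i$. Let $\theta_*$ be a stationary point with $T_*>0$ and $\sigma_*>0$, and put $w_i=\Delta_*^{-1}b_i$ and $r_j=u_j/u_{j*}$. The substitution that gave equation (3.2) now gives

$$
Q_a(\theta\mid\theta_*)=\text{constant}+\sum_{j=1}^qF_j(r_j^{1-a_j})+G\{\beta,\Delta\operatorname{diag}(r_j^{a_j}),\sigma^2\}.
$$

Here $F_j$ is $F$ with $B$ replaced by $\sum_iE_*(w_{ij}^2)/u_{j*}^2$. For lower triangular $L$,

$$
G(\beta,L,\sigma^2)=-\frac n2\log\sigma^2-\frac{S(\beta,L)}{2\sigma^2},\qquad
S(\beta,L)=\sum_{i=1}^mE_*\|y_i-X_i^{\mathrm T}\beta-Z_i^{\mathrm T}Lw_i\|^2 .
$$

Taking $a=0$ gives $F_j'(1)=0$, and so $F_j''(1)=-2m$. For $a=(1,\dots,1)$, the map $(\Delta,r)\mapsto\Delta\operatorname{diag}(r_j)$ is a diffeomorphism onto the lower triangular matrices with positive diagonal. Thus $G$ is stationary at $(\beta_*,\Delta_*,\sigma_*^2)$, which means that $\nabla S=0$ and $S=n\sigma_*^2$ there.

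It follows that the mixed second derivatives of $G$ involving $\sigma^2$ vanish at this point, and that $-\partial^2G/\partial(\sigma^2)^2=n/(2\sigma_*^4)$. Since $S$ is quadratic, the chain rule gives the quadratic form of $I_{\rm aug}(a)$ as

$$
2m\sum_{j=1}^q(1-a_j)^2h_j^2
+\frac1{\sigma_*^2}\sum_{i=1}^mE_*\left\|X_i^{\mathrm T}d\beta+Z_i^{\mathrm T}\{d\Delta+\Delta_*\operatorname{diag}(a_jh_j)\}w_i\right\|^2
+\frac{n\{d(\sigma^2)\}^2}{2\sigma_*^4},
\tag{3.3}
$$

where $h_j=d(u_j^2)/(2u_{j*}^2)$.

Expression (3.3) contains the finite sample assertions of Meng and van Dyk (1998, section 4.1). The off-diagonal blocks involving $\sigma^2$ are zero, and the diagonal blocks for $\beta$ and $\sigma^2$ do not depend on $a$. They also state that the blocks linking $\beta$ to $T$ are asymptotically negligible when the mean is correctly specified. We neither reprove nor use that approximation.

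### 3.4. The rate of the ECME algorithm

Return to $q=1$ and write $\zeta=(u^2,\sigma^2)$. An iteration of the ECME algorithm (Liu and Rubin, 1994) first maximizes $Q_a$ over $\zeta$ with $\beta$ fixed. It then sets $\beta$ to the generalized least squares estimate $\hat\beta(\zeta)$, which maximizes $l(\cdot,\zeta)$. After the first iteration the algorithm is therefore a map $\zeta\mapsto M_a(\zeta)$.

For a local analysis we take the maximizer near $\zeta_*$, which for $a=0$ and $a=1$ is the closed form update. The rate $\rho(a)$ is the spectral radius of the Jacobian $DM_a(\zeta_*)$, so a smaller rate means faster convergence.

Let $l_P(\zeta)=l\{\hat\beta(\zeta),\zeta\}$ be the profile log-likelihood, and let $J=-\nabla^2l_P(\zeta_*)$. Neither depends on $a$. By expression (3.3), the $\zeta$-block of $I_{\rm aug}(a)$ is

$$
A(a)=\operatorname{diag}\{\tilde I(a),\ n/(2\sigma_*^4)\}>0.
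$$

General rate formulae for ECME are due to Liu and Rubin (1994) and Meng and van Dyk (1997, theorem 4). The case that we need is derived directly below.

**Theorem 2.** *Let $q=1$, and let $\theta_*$ be a local maximum of $l$ with positive variances. Then*

$$
\rho(a)=1-\min_{x\ne0}\frac{x^{\mathrm T}Jx}{x^{\mathrm T}A(a)x}.
\tag{3.4}
$$

*Consequently $\tilde I(a)\le\tilde I(a')$ implies $\rho(a)\le\rho(a')$. In particular, $a_o$ minimizes the rate, $\rho(1)\le\rho(0)$ if $\tilde D\le2/3$, and $\rho(0)\le\rho(1)$ if $\tilde D\ge2/3$. If $J$ is positive definite and not diagonal, then $\tilde I(a)<\tilde I(a')$ implies $\rho(a)<\rho(a')$.*

*Proof.* Stationarity gives $\beta_*=\hat\beta(\zeta_*)$. Define the smooth function

$$
g(\xi,\zeta)=\nabla_\xi Q_a\{\hat\beta(\zeta),\xi\mid\hat\beta(\zeta),\zeta\}.
$$

At $(\zeta_*,\zeta_*)$ it vanishes and has $\xi$-derivative $-A(a)$. By the implicit function theorem, $M_a$ is smooth near $\zeta_*$ and fixes $\zeta_*$. We have

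$$
g\{M_a(\zeta),\zeta\}=0,\qquad g(\zeta,\zeta)=\nabla l_P(\zeta).
$$

The second equation follows from Section 3.1 and the fact that $\nabla_\beta l=0$ at $\hat\beta(\zeta)$. Differentiating both equations at $\zeta_*$ and subtracting gives

$$
DM_a(\zeta_*)=I-A(a)^{-1}J.
$$

Since $\zeta_*$ is a local maximum of $l_P$, we have $J\ge0$. By inequality (3.1),

$$
l_P(\zeta)-l_P(\zeta_*)\ \ge\ l(\beta_*,\zeta)-l(\theta_*)\ \ge\ Q_a(\beta_*,\zeta\mid\theta_*)-Q_a(\theta_*\mid\theta_*),
$$

with equality at $\zeta_*$, so $J\le A(a)$. The eigenvalues of $A(a)^{-1}J$ therefore lie in $[0,1]$, and the smallest is the minimum in equation (3.4). This proves that equation. Increasing $\tilde I(a)$ cannot increase the quotient, so the comparisons follow from Theorem 1.

For strictness, let $x$ attain the minimum for $a$, so that $Jx=\lambda A(a)x$ with $\lambda>0$. If $x_1=0$, the first row gives $J_{12}x_2=0$, which is impossible. Hence $x_1\ne0$, and increasing $\tilde I(a)$ strictly decreases the quotient at this $x$. ∎

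For $a=1$, equation (2.10) of Meng and van Dyk (1998) updates $\sigma^2$ using the old regression slope in place of the new one. The expected residual sum of squares is quadratic in the slope and is minimized at the new value. The two versions therefore differ by $O(\|\zeta-\zeta_*\|^2)$ and have the same Jacobian, so Theorem 2 covers both.

Theorem 2 makes no claim about the plain EM algorithm, whose rate also involves the block linking $\beta$ to $u^2$.

## 4. A closing remark

Section 3.2 uses normality only to evaluate the two curvatures $2m$ and $K$. Decomposition (3.2) holds whenever $u$ is a scale parameter for $b$ and does not enter the distribution of $y$ given $b$, with $F$ and $G$ the corresponding expected log-densities. Suppose that $\theta_*$ is an interior stationary point of $l$, and that $F$ and $G$ are finite and twice continuously differentiable near the relevant points. The same argument then gives

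$$
\tilde I(a)=(1-a)^2\,\tilde I(0)+a^2\,\tilde I(1).
$$

When $\tilde I(0)$ and $\tilde I(1)$ are both positive, the minimum over $a$ is $\{\tilde I(0)^{-1}+\tilde I(1)^{-1}\}^{-1}$. Under these conditions, the better of the two conventional augmentations has at most twice the minimal information for $u^2$.
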